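# Limits on the Neighborhoods of Predictor-Corrector Algorithms for Monotone SDLCP: Inexact and Monteiro–Zhang Directions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A path-following algorithm for the monotone semidefinite linear complementarity problem (SDLCP) is specified by a search direction and a neighborhood of the central path. More freedom in the direction leaves less freedom in the neighborhood. This paper measures that trade-off.

Shida, Shindoh and Kojima [12] (see also [5]) treat the known directions as inexact versions of the HRVW-KSH-M direction, with error level $\kappa<1$. They prove polynomial convergence for all such *admissible* directions in a Frobenius neighborhood whose radius $\gamma$ satisfies
$$\kappa+\frac{(\kappa+1)^2\gamma}{2(1-\gamma)}\sqrt{\frac{1+\gamma}{1-\gamma}}<1. \tag{1}$$
Later analyses of inexact directions [2, 3, 14] give other sufficient conditions, but not necessary ones.

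For the full Monteiro–Zhang (MZ) family, which contains the AHO direction [1], Monteiro [8] also uses a small Frobenius neighborhood. Wide neighborhoods work for the commutative subfamily [10]. The AHO direction exists in the spectral-norm neighborhood of radius $1/2$ [9], but not everywhere [13]. The closest negative result we know is that of Muramatsu and Vanderbei [11]: AHO affine scaling, which does no centering, can converge to a non-optimal point.

We determine how far the neighborhood of [12] can be enlarged when the corrector may be damped and repeated.

- **Inexact directions (Theorem 3.3).** Measure the corrector error relative to the current distance from the path. For each $\kappa\in(0,1)$ and each dimension, we find exactly the initial points from which convergence can be guaranteed on all solvable problems. The boundary of this set is described by a logarithmic spiral. Outside it, admissible errors can defeat every choice of step lengths and centering parameters in $[0,1]$.
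- **Exact MZ directions (Theorem 4.1).** Define the neighborhood by any norm invariant under orthogonal similarity, and require steps to stay in it along their whole length. If its Frobenius radius is at least $8\sqrt2$, the AHO direction can stall, even from a feasible, perfectly centered start. In large dimension, every smaller radius is reached by a norm for which all MZ directions keep the iteration bounds of [12]. For arbitrary convex neighborhoods defined by the eigenvalues of $XY$, stalling can occur once the radius is at least $20$.

In the second setting, therefore, no change of convex shape improves the radius in [12] by more than a constant factor.

## 2 Admissible Search Directions and Neighborhoods

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices, $n\ge2$, with inner product $X\bullet Y=\operatorname{Tr}XY$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\operatorname{sp}=\lambda_{\max}-\lambda_{\min}$. The symmetric and skew-symmetric parts of a matrix are denoted by sym and skew.

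Let $\mathcal F\subset\mathcal S\times\mathcal S$ be an affine subspace of dimension $n(n+1)/2$ such that $(X-X')\bullet(Y-Y')\ge0$ for any two of its points. The monotone SDLCP [7] asks for
$$(X,Y)\in\mathcal F,\qquad X,Y\succeq0,\qquad X\bullet Y=0 .$$
It is a semidefinite program (SDP) when $\mathcal F$ is a translate of $\mathcal L\times\mathcal L^\perp$ for a subspace $\mathcal L$. We assume that a solution $(X^*,Y^*)$ exists.

Given an initial point $X^0,Y^0\succ0$, fix $\rho\ge1$ with $X^*\preceq\rho X^0$ and $Y^*\preceq\rho Y^0$. Put
$$\mu_0=X^0\bullet Y^0/n,\qquad \mathcal F(\theta)=\mathcal F+\theta(X^0-X^*,\,Y^0-Y^*).$$
An *iterate* is a positive definite pair $(X,Y)\in\mathcal F(\theta)$ together with its parameter $\theta\in(0,1]$. Initially $\theta=1$. A *direction* with centering parameter $\beta\in[0,1]$ is a pair $(dX,dY)$ with $(X+dX,Y+dY)\in\mathcal F(\beta\theta)$. A step of length $\alpha\in[0,1]$ leads to
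$$(X^+,Y^+)=(X,Y)+\alpha(dX,dY),\qquad \theta^+=(1-\alpha+\alpha\beta)\theta .$$
With $\mu=\theta\mu_0$, define
$$V=X^{1/2}YX^{1/2}/\mu,\qquad U=X^{-1/2}dX\,X^{-1/2},\qquad Z=X^{1/2}dY\,X^{1/2}/\mu,$$
$$D=V-I,\qquad E=\operatorname{sym}(UV)+Z+V-\beta I. \tag{2}$$
The initial deviation $D^0$ has trace zero. The HRVW-KSH-M direction is the one with $E=0$. When $\beta=1$, monotonicity gives $U\bullet Z\ge0$.

We consider two classes of directions.

- Fix $\kappa\in(0,1)$ and $\lambda\ge0$. A direction is *admissible* if
$$\|E\|\le\kappa\|D\|+(\kappa+\lambda)(1-\beta)\sqrt n .$$
This is the condition of [12] with the radius $\gamma$ replaced by the actual distance $\|D\|$, so that it makes sense at every iterate.
- A direction is an *MZ direction* if $P(dX\,Y+X\,dY+XY-\beta\mu I)P^{-1}$ is skew-symmetric for some nonsingular $P$. The matrix $P$ may change at every step. The *AHO direction* has $P=I$.

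A *shape* is a compact set $\mathcal C\subset\{D\in\mathcal S:D\succ-I\}$ that contains $0$ and is invariant under orthogonal similarity. Its neighborhood $\mathcal N(\mathcal C)$ consists of the iterates with $D\in\mathcal C$. Its *radius* is
$$\operatorname{rad}\mathcal C=\max\{\|D\|:D\in\mathcal C,\ \operatorname{Tr}D=0\}.$$
A step *stays in* $\mathcal N(\mathcal C)$ if it and all shorter steps along the same direction end there.

**Lemma 2.1.** *If $\alpha\|U\|\le1/2$ and $\theta^+>0$, then $X^+\succ0$, and $D^+$ has the same eigenvalues as*
$$\frac{(1-\alpha)D+\alpha E+\Xi}{1-\alpha+\alpha\beta},\qquad \Xi\in\mathcal S,\quad \|\Xi\|\le\alpha^2\|U\|\bigl(2\|V\|_2\|U\|+3\|Z\|\bigr).$$
*Moreover, $Y^+\succ0$ if and only if $D^+\succ-I$.*

*Proof.* Let $I+S=(I+\alpha U)^{1/2}$. Then $2S=\alpha U-S^2$ and $\|S\|\le\alpha\|U\|$. The matrix $X^+Y^+/\mu$ is similar to
$$(I+S)(V+\alpha Z)(I+S)=V+\alpha(\operatorname{sym}(UV)+Z)+\Xi,$$
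where $\Xi=SVS-\operatorname{sym}(S^2V)+\alpha(SZ+ZS+SZS)$. Now use (2). ∎

The trace argument in the next lemma is known from the analysis of the MZ family; see [8].

**Lemma 2.2.** *Let $U_{\rm off}$ be the off-diagonal part of $U$ in an orthonormal eigenbasis of $V$. Every MZ direction satisfies*
$$\operatorname{Tr}E=0,\qquad \|E\|\le\tfrac12\operatorname{sp}(D)\,\|U_{\rm off}\|.$$
*If $\lambda_{\min}(V)>\operatorname{sp}(D)/2$, there is exactly one MZ direction for each $P$ and $\beta$.*

*Proof.* The matrix $N=UV+Z+V-\beta I=E+\operatorname{skew}(UV)$ is similar to a skew-symmetric matrix. Hence $\operatorname{Tr}E=0$ and
$$0\ge\operatorname{Tr}N^2=\|E\|^2-\|\operatorname{skew}(UV)\|^2 .$$
If $V=\operatorname{Diag}(v)$, the entries of $\operatorname{skew}(UV)$ are $U_{ij}(v_j-v_i)/2$. This gives the bound.

For a solution of the homogeneous system, the same bound applies to $\operatorname{sym}(UV)+Z$. Therefore
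$$0\le U\bullet Z\le\bigl(\operatorname{sp}(D)/2-\lambda_{\min}(V)\bigr)\|U\|^2 ,$$
which forces $U=Z=0$. The system is square, so it is uniquely solvable. ∎

## 3 Predictor-Corrector Algorithms with Inexact Directions

The following algorithm differs from that of [12] in its neighborhood and in its damped corrector.

**Algorithm 3.1.** [Predictor-Corrector Algorithm with Shape $\mathcal C$]

**Step 0** Choose $\epsilon\in(0,1/2]$, a damping factor $\bar\alpha\in(0,1]$, and $\gamma_0\in(0,1/4]$ such that $\mathcal C\supset\{D:\|D\|\le2\gamma_0\}$.

**Step 1** (Corrector Steps): While $\|D\|>\gamma_0$, take a step of length $\bar\alpha$ along a direction with $\beta=1$.

**Step 2** (Predictor Step): Along a direction with $\beta=0$, take the longest step of length at most $1-\epsilon$ that stays in $\mathcal N(\mathcal C)$. Stop if $\theta\le\epsilon$. Otherwise return to Step 1. ∎

Put $\chi=\sqrt n$ if $(X^0,Y^0)\in\mathcal F$, and $\chi=n$ otherwise. The predictor estimate is standard, and we prove it for completeness.

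**Lemma 3.2.** *With admissible or MZ directions, each predictor step has length at least $c/\chi$. The constant $c>0$ depends only on $\gamma_0,\kappa,\lambda$ and, for an infeasible start, $\rho$.*

*Proof.* The three pairs
$$(X,Y)-\theta(X^0-X^*,Y^0-Y^*),\qquad (X^*,Y^*),\qquad (X+dX,Y+dY)$$
lie in $\mathcal F$. Monotonicity for the first two, together with $\|D\|\le1/4$, gives
$$\theta(X^0\bullet Y+X\bullet Y^0)\le X\bullet Y+\bigl(\theta^2+2\rho\theta(1-\theta)\bigr)n\mu_0\le(2+2\rho)n\mu .$$
Monotonicity for the first and third gives $(U+U_0)\bullet(Z+Z_0)\ge0$, where
$$U_0=\theta X^{-1/2}(X^0-X^*)X^{-1/2},\qquad Z_0=\theta X^{1/2}(Y^0-Y^*)X^{1/2}/\mu .$$
The norm of a positive semidefinite matrix is at most its trace, and $X^{-1}\preceq4Y/(3\mu)$. Hence $\|U_0\|,\|Z_0\|=O(n)$. For a feasible start we may take $U_0=Z_0=0$ instead.

Both classes of directions satisfy $\|E\|\le\|U\|/4+O(\sqrt n)$. By (2),
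$$\|U+Z\|=\|E-V-\operatorname{sym}(UD)\|\le\|U\|/2+O(\sqrt n).$$
It follows that
$$\|U\|^2/2-O(\sqrt n)\|U\|\le-U\bullet Z\le O(\chi)\|U\|+O(\chi^2).$$
Thus $\|U\|,\|Z\|,\|E\|=O(\chi)$. By Lemma 2.1, $\|D^+\|\le2\gamma_0$ for all $\alpha\le c/\chi$, with a suitable $c\le1/2$. ∎

Let $\omega=\arcsin\kappa$. For $D\ne0$ define
$$\phi(D)=\arcsin\frac{-\lambda_{\min}(D)}{\|D\|},\qquad 
f(\phi)=\begin{cases}\kappa\exp\bigl((\phi-\omega)\cot\omega\bigr)&\text{if }\phi\le\omega,\\ \sin\phi&\text{if }\phi\ge\omega,\end{cases}$$
and set
$$\Psi(D)=\|D\|\,f(\phi(D)),\qquad \Psi(0)=0 .$$
In the polar coordinates $(\|D\|,\phi)$, a level curve of $\Psi$ is a logarithmic spiral continued by its tangent line. It plays the role of a barrier in the sense of Isaacs [4].

The function $\log f$ is increasing and has Lipschitz constant $\cot\omega$. Concavity of $\log\sin$ gives $f(\phi)\ge\sin\phi$. Consequently
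$$-\lambda_{\min}(D)\le\Psi(D),\qquad f(-\pi/2)\|D\|\le\Psi(D)\le\|D\|. \tag{3}$$
In particular, $\{\Psi\le\gamma\}$ is a shape for $0<\gamma<1$.

**Theorem 3.3.** *Convergence with admissible directions can be guaranteed exactly when $\Psi(D^0)<1$, in the following sense.*

*(a) Let $0<\gamma<1$, $\mathcal C=\{\Psi\le\gamma\}$ and $\gamma_0=\gamma/4$. There is $\bar\alpha$, depending only on $\kappa$ and $\gamma$, with this property. On every solvable monotone SDLCP with $\Psi(D^0)\le\gamma$, and for every choice of admissible directions, Algorithm 3.1 stops after $O(\chi\log(1/\epsilon))$ steps in total. The constant depends only on $\kappa,\gamma,\lambda$ and, for an infeasible start, $\rho$.*

*(b) Let $X^0,Y^0\succ0$ be any pair with $\Psi(D^0)\ge1$. There are an SDP for which this pair is feasible and a rule for choosing admissible directions with this property. For all $\alpha_k,\beta_k\in[0,1]$ that keep the iterates positive definite,*
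$$X^k\bullet Y^k\ge(n-1)\,|\lambda_{\min}(D^0)|\,\mu_0>0\qquad\text{for all }k.$$

*Proof.* (a) Put $\gamma'=(1+\gamma)/2$. Consider a corrector step of small length $\alpha$ at an iterate with $\Psi(D)\le\gamma'$, and let $r=\|D\|$. The constants in the corrector analysis depend only on $\kappa$ and $\gamma$.

By (3), $r=O(1)$ and $V\succeq(1-\gamma')I$. From $U\bullet Z\ge0$ and (2),
$$(1-\gamma')\|U\|^2\le U\bullet(E-D)\le2r\|U\|,$$
so $\|U\|,\|Z\|=O(r)$. By Lemma 2.1, $D^+$ has the eigenvalues of a symmetric matrix $\tilde D$ with
$$\|\tilde D-(1-\alpha)D\|\le(\alpha\kappa+O(\alpha^2))\,r. \tag{4}$$
For small $\alpha$ this gives $\|D^+\|\le(1-\alpha(1-\kappa)/2)\,r$.

Identify a plane containing $0$, $D$ and $\tilde D$ isometrically with $\mathbb C$, so that $D=r$ and $\tilde D=r(1+\zeta)$ with $\operatorname{Im}\zeta\ge0$. By (4), $|\zeta+\alpha|\le\alpha\kappa+O(\alpha^2)$.

The number $\pi/2-\phi(D)$ is the least angle between $D$ and a matrix $-qq^T$ with $\|q\|=1$. Hence $|\phi(\tilde D)-\phi(D)|\le\arg(1+\zeta)$. Since $|1-i\cot\omega|=1/\kappa$,
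$$\begin{aligned}\log\frac{\Psi(D^+)}{\Psi(D)}&\le\log|1+\zeta|+\cot\omega\,\arg(1+\zeta)\\&=\operatorname{Re}\bigl[(1-i\cot\omega)\log(1+\zeta)\bigr]\\&\le-\alpha+|\zeta+\alpha|/\kappa+O(\alpha^2)\le O(\alpha^2).\end{aligned}$$

Step 1 always begins with $\Psi\le\gamma$. As long as $\Psi\le\gamma'$, it takes $O(1/\bar\alpha)$ steps and multiplies $\Psi$ by at most $\exp(O(\bar\alpha))$. Choose $\bar\alpha$ so that this factor is below $\gamma'/\gamma$. By induction $\Psi\le\gamma'$ throughout, and the iterates are positive definite by (3). So Step 1 takes $O(1)$ steps, and Lemma 3.2 completes the proof.

(b) Take $\mathcal F=\{X^0\}\times\mathcal S$. Then $U=0$, and every choice of $E$ determines a direction through (2). The matrix $G=X^{1/2}YX^{1/2}/\mu_0-\theta I=\theta D$ evolves by
$$G^+=(1-\alpha)G+\alpha\theta E,$$
whatever $\beta$ is.

Let $q$ be a unit eigenvector of $D^0$ for its least eigenvalue $-h_0$. Then $0<h_0<1$. Write $D^0=b_0B-h_0qq^T$, where $b_0>0$, $\|B\|=1$ and $Bq=0$. Since $\operatorname{Tr}D^0=0$, we have $\operatorname{Tr}B>0$. Identify $G=bB-hqq^T$ with $g=b+ih$, and choose
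$$\theta E=(1-e^{-i\omega}\cos\omega)\,g .$$
The factor has modulus $\kappa$, so this direction is admissible for every $\beta$ and $\lambda$. The matrix $G$ remains in the chosen plane.

A step multiplies $g$ by $m=1-\alpha e^{-i\omega}\cos\omega$. Since $me^{i\omega}=(1-\alpha)\cos\omega+i\sin\omega$, the angle $\vartheta=\arg m$ increases continuously with $\alpha$ from $0$ to $\pi/2-\omega$. Moreover
$$|m|=\frac{\sin\omega}{\sin(\omega+\vartheta)}\ge\exp(-\vartheta\cot\omega).$$
Thus the quantity $\kappa|g|\exp((\arg g-\omega)\cot\omega)$ is, at every point of a step, at least its value at the start of that step.

Because $h_0<1\le\Psi(D^0)$, initially $0<\arg g<\omega$ and this quantity is at least $1$. Suppose $\arg g$ reached $\omega$ during some step. At that point $h=\kappa|g|\ge1$, so
$$q^T(G+\theta I)q=\theta-h\le0 .$$
This is impossible, because a segment between positive definite matrices is positive definite.

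Hence $0<\arg g<\omega$ forever. It follows that $b>0$ and
$$h^+-h=\alpha|g|\cos\omega\,\sin(\omega-\arg g)\ge0 .$$
Therefore $\theta>h\ge h_0$ at every iterate, and
$$X\bullet Y/\mu_0=b\operatorname{Tr}B-h+n\theta\ge(n-1)h_0 .\qquad∎$$

**Remark 3.4.** By (3), the set $\{\Psi<1\}$ contains the open Frobenius unit ball for every $\kappa<1$. So damped correctors remove the coupling (1) between $\gamma$ and $\kappa$.

A nonzero matrix of trace zero has $\phi>0$. Every initial point covered by (a) therefore satisfies
$$\|D^0\|<\frac{\exp(\omega\cot\omega)}{\kappa}<\frac e\kappa .$$
Multiples of $\operatorname{Diag}(n-1,-1,\dots,-1)$ approach the first bound as $n\to\infty$. For $\kappa=1/2$ this bound is about $4.95$, while (1) requires $\gamma<0.26$.

For fixed $\gamma\in(0,1)$, convergence from all starts with $\|D^0\|_2\le\gamma$ requires $\kappa=O(n^{-1/2})$. Convergence from all starts with $D^0\succeq-\gamma I$ requires $\kappa=O(1/n)$. ∎

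## 4 Predictor-Corrector Algorithms with Monteiro–Zhang Directions

Theorem 3.3(b) uses freely chosen errors. The error $E$ of an exact MZ direction is tied to the problem data, and it is small when $\operatorname{sp}(D)$ is small. One might hope to exploit this with a better shape. The next theorem gives the extent of the possible gain.

**Theorem 4.1.** *(a) Let $0<R<8\sqrt2$, and choose $\Lambda>0$ with $R(\sqrt2+25/\Lambda)<16$. Define the norm*
$$\Phi(D)=\|D\|+\Lambda\bigl(\operatorname{sp}(D)+|\operatorname{Tr}D|/n\bigr).$$
*Then $\mathcal C=\{\Phi\le R\}$ is a shape whose radius tends to $R$ as $n\to\infty$. There are $\gamma_0$ and $\bar\alpha$, depending only on $R$ and $\Lambda$, with this property. On every solvable monotone SDLCP, from every iterate in $\mathcal N(\mathcal C)$, and with arbitrary MZ directions, Algorithm 3.1 is well defined, all its steps stay in $\mathcal N(\mathcal C)$, and it stops after $O(\chi\log(1/\epsilon))$ steps. The constant depends only on $R,\Lambda$ and, for an infeasible start, $\rho$.*

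*(b) Let $\mathcal C$ be a convex shape. Suppose that*
$$\mathcal C=-\mathcal C\ \text{ and }\ \operatorname{rad}\mathcal C\ge8\sqrt2,\qquad\text{or that}\qquad \operatorname{rad}\mathcal C\ge20 .$$
*Then there is an SDP with a feasible initial point satisfying $X^0Y^0=\mu_0I$ for which the following holds. The longest AHO predictor step that stays in $\mathcal N(\mathcal C)$ ends at an iterate with positive gap. At that iterate the AHO direction exists and is unique for every $\beta\in[0,1]$, but no step of positive length along it stays in $\mathcal N(\mathcal C)$.*

*Proof of (a).* On $\mathcal C$, both $\|D\|_2$ and $\operatorname{sp}(D)$ are at most $R/\Lambda<16/25$. So $\mathcal C$ is a shape, and
$$\lambda_{\min}(V)-\operatorname{sp}(D)/2\ge m:=1-\frac{3R}{2\Lambda}>0 .$$
By Lemma 2.2, all MZ directions exist. A trace-zero matrix with eigenvalues $\pm t$, and one zero eigenvalue if $n$ is odd, shows that
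$$R\big/\bigl(1+2\Lambda/\sqrt{n-1}\bigr)\le\operatorname{rad}\mathcal C\le R.$$
Since $\Phi(D)\le(1+3\Lambda)\|D\|$, we may take $\gamma_0=R/(2+6\Lambda)$.

Consider a corrector direction. Let $r=\|D\|$ and $U_{\rm diag}=U-U_{\rm off}$. From $U\bullet Z\ge0$, (2) and Lemma 2.2,
$$m\|U\|^2\le-U\bullet D\le r\|U_{\rm diag}\| .$$
Thus $\|U\|\le r/m$, and
$$\|U_{\rm off}\|^2\le\frac rm\|U_{\rm diag}\|-\|U_{\rm diag}\|^2\le\frac{r^2}{4m^2}.$$
Lemma 2.2 now gives $\|E\|\le r\operatorname{sp}(D)/(4m)$. We also have $\operatorname{Tr}E=0$, $\operatorname{sp}(E)\le\sqrt2\|E\|$ and $4\Lambda r\operatorname{sp}(D)\le\Phi(D)^2$. Therefore
$$\Phi(E)\le\frac{1+\sqrt2\Lambda}{16m\Lambda}\,\Phi(D)^2\le\nu\,\Phi(D),\qquad \nu=\frac{R(\sqrt2+1/\Lambda)}{16m}.$$
The hypothesis on $\Lambda$ says exactly that $\nu<1$. By Lemma 2.1,
$$\Phi(D^+)\le\bigl(1-(1-\nu)\alpha+O(\alpha^2)\bigr)\Phi(D)\le\bigl(1-(1-\nu)\alpha/2\bigr)\Phi(D)$$
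for all $\alpha$ up to some $\bar\alpha=\bar\alpha(R,\Lambda)>0$. So the corrector steps stay in $\mathcal N(\mathcal C)$, and Step 1 takes $O(1)$ of them. Lemma 3.2 completes the proof. ∎

For (b) we first construct SDPs in which every AHO direction pushes the two extreme eigenvalues of $XY$ apart. Let $e_i$ be the coordinate vectors, and put $a=e_1-e_n$.

**Lemma 4.2.** *Let $w\ne0$ satisfy $w_1\ge\dots\ge w_n>-1$ and $\sum w_i=0$. Put $v_i=1+w_i$ and $\Delta=\sqrt{v_1}-\sqrt{v_n}$. Let $u$ be a unit vector with $\sum u_i=0$, $\langle u,w\rangle\ne0$, and $u_j=0$ for some $j\notin\{1,n\}$. Put $\bar v=\sum u_i^2v_i$, and suppose that $p>0$ satisfies*
$$\langle u,w-pa\rangle>2\sqrt2\,p\sqrt{\bar v}/\Delta. \tag{5}$$
*Then there are an SDP, a feasible initial point with $X^0Y^0=\mu_0I$, and $\theta\in(0,1)$ such that:*

*(i) Along the AHO predictor direction, $D$ has eigenvalues $t(\alpha)w$, where $t$ is strictly increasing, $t(0)=0$ and $t(1-\theta)=1$.*

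*(ii) At the iterate reached with step length $1-\theta$, there is a unique AHO direction for every $\beta\in[0,1]$. After a short step of length $\alpha$ along it, $D$ has trace zero and ordered eigenvalues*
$$w+\alpha(-\beta w+p_\beta a)+O(\alpha^2),\qquad p_\beta>p. \tag{6}$$

*Proof.* It suffices to prove the lemma for the MZ directions with one fixed $P=W^{1/2}$, $W\succ0$. Indeed, the map $(X,Y)\mapsto(PXP,P^{-1}YP^{-1})$ takes SDPs to SDPs, preserves the eigenvalues of $XY$, and turns these directions into AHO directions. The iterate in (ii) will be $(I,V)$, with $V=\operatorname{Diag}(v)$ and $\mu=1$.

*The scaling.* Choose $p'>p$ for which (5) still holds, and define $k$ and $q$ by
$$\langle u,w-p'a\rangle=2p'\sqrt{k\bar v},\qquad q=\sqrt{\bar v/k}. \tag{7}$$
Then $k>2/\Delta^2$. Put
$$\delta=\frac{v_1-v_n}2,\qquad s=\frac{\Delta}{\sqrt{v_1}+\sqrt{v_n}},\qquad c=\sqrt{\frac{2(1-s^2)}{k\Delta^2}} .$$
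These numbers satisfy
$$c^2+s^2<1,\qquad v_1+v_n-2\delta s=2\sqrt{v_1v_n}=k\delta^2c^2. \tag{8}$$
On the coordinates $\{1,n\}$ define
$$W^{-1}=\begin{pmatrix}1-s&c\\c&1+s\end{pmatrix},\quad F=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad H=\begin{pmatrix}c&s\\s&-c\end{pmatrix}.$$
Extend $W$ by the identity and $F,J,H$ by zero. Then $W\succ0$ and $W(H+J)=J$.

At $(I,V)$, the MZ equation says that $W(E+\operatorname{skew}(UV))$ is skew-symmetric. This Lyapunov equation determines $E=E(U)$ uniquely and linearly. If $U$ is a diagonal matrix plus $bF$, then $\operatorname{skew}(UV)=b\delta J$, and hence
$$E(U)=b\delta H. \tag{9}$$
Let
$$\mathcal T(U)=\operatorname{sym}(UV)-E(U),\qquad A=-\operatorname{Diag}(u)+\frac q{\delta c}F .$$
By (9), the diagonal of $E(A)$ is $qa$. By (7) and (8),
$$A\bullet\mathcal T(A)=\bar v+kq^2+q\langle u,a\rangle=\frac q{p'}\langle u,w\rangle\ne0,\qquad A\bullet(\beta I-V)=\langle u,w\rangle. \tag{10}$$

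*The initial point.* For small $\theta>0$, the equation $x^2-(1+\theta)x+\theta v_i=0$ has two positive roots. Let $x_i$ be the larger root for $i\ne j$, and let $x_j$ be the smaller root. Set
$$X^0=\operatorname{Diag}(1/x_i),\qquad Y^0=\operatorname{Diag}(x_i/\theta),\qquad (dX,dY)=\frac{(I-X^0,\;V-Y^0)}{1-\theta}.$$
Then $\mu_0=1/\theta$ and $X^0Y^0=\mu_0I$. The quadratic equation gives $dX\,Y^0+X^0dY=-\mu_0I$, so
$$(X^0+\alpha\,dX)(Y^0+\alpha\,dY)=(1-\alpha)\mu_0I+\alpha^2dX\,dY .$$
Setting $\alpha=1-\theta$ shows that $dX\,dY=\operatorname{Diag}(w)/(1-\theta)^2$. In particular $dX\bullet dY=0$.

*The SDP.* As $\theta\to0$, we have $x_i\to1$ for $i\ne j$, and $x_j/(\theta v_j)\to1$. Thus the diagonal matrices
$$B=\theta v_j(X^0-I),\qquad C=\theta(Y^0-V)$$
are orthogonal to each other and tend to $e_je_j^T$ and $I-e_je_j^T$, respectively. Put $A_\theta=A-(A\bullet C)\,C/\|C\|^2$. Since $A\bullet(I-e_je_j^T)=0$, we have $A_\theta\to A$. Define
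$$\mathcal L=\operatorname{span}\{A_\theta,B\},\qquad \mathcal F=(I,V)+\mathcal L\times\mathcal L^\perp .$$
Then $(dX,dY)\in\mathcal L\times\mathcal L^\perp$ and $(X^0,Y^0)\in\mathcal F$. This SDP is strictly feasible, so it has a solution. By Lemma 2.2, $(dX,dY)$ is its unique MZ predictor direction at $(X^0,Y^0)$. This proves (i), with
$$t(\alpha)=\frac{\theta\alpha^2}{(1-\alpha)(1-\theta)^2}.$$

*The directions at $(I,V)$.* These are given by $U=y_1A_\theta+y_2B$ and $Z=\beta I-V-\mathcal T(U)$, subject to $A_\theta\bullet Z=B\bullet Z=0$. As $\theta\to0$, the matrix of this $2\times2$ system tends to $\operatorname{Diag}(A\bullet\mathcal T(A),\,v_j)$. By (10), the system is nonsingular for small $\theta$, and $y_1\to p'/q$ uniformly in $\beta\in[0,1]$. By (9), the diagonal of $E(U)$ is $p_\beta a$ with $p_\beta=y_1q$. Fix $\theta$ so small that $p_\beta>p$ for all $\beta\in[0,1]$.

The product $(I+\alpha U)(V+\alpha Z)$ is diagonal outside the block $\{1,n\}$, and $v_1\ne v_n$. Its eigenvalues are therefore
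$$v_i+\alpha(UV+Z)_{ii}+O(\alpha^2)=v_i+\alpha(\beta-v_i+p_\beta a_i)+O(\alpha^2).$$
Its trace is exactly $n(1-\alpha+\alpha\beta)$, because $\operatorname{Tr}E=U\bullet Z=0$. Dividing by $1-\alpha+\alpha\beta$ and subtracting $1$ gives (6). The vector $(1-\alpha\beta)w+\alpha p_\beta a$ is already ordered, so sorting affects only the error term. ∎

*Proof of Theorem 4.1(b).* We find a boundary point of $\mathcal C$ at which (5) holds and every curve (6) points outward. Put $R=\operatorname{rad}\mathcal C$ and
$$K=\Bigl\{w:\ \operatorname{Diag}(w)\in\mathcal C,\ \sum w_i=0,\ w_1\ge\dots\ge w_n\Bigr\}.$$
This set is compact and convex. It contains $0$ and a vector $w^*$ of norm $R$.

*An extremal point.* Let $h(w)=\langle w^*,w\rangle/R$, and let
$$\sigma(w)=\begin{cases}w_1-w_n&\text{if }\mathcal C=-\mathcal C,\\ \min\{w_1-w_n,\,-2w_n\}&\text{otherwise.}\end{cases}$$
The function $\sigma$ is concave and positively homogeneous on $\mathbb R^n$. On $K$ it satisfies $0\le\sigma<2$. Also $\sigma(w^*)>0$, $\sigma(a)=2$ and $h(a)\ge0$.

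Let $w$ maximize $\sigma h$ over $K$, and put $p=\sigma(w)$. Both $p$ and $h(w)$ are positive. For $w'\in K$ and small $t>0$, concavity and maximality give
$$\bigl(p+t(\sigma(w')-p)\bigr)\bigl(h(w)+t(h(w')-h(w))\bigr)\le p\,h(w).$$
Differentiating at $t=0$, we obtain
$$g(w'):=\frac{\sigma(w')}p+\frac{h(w')}{h(w)}\le2\qquad\text{for all }w'\in K. \tag{11}$$
The function $g$ is Lipschitz, positively homogeneous and superadditive, with $g(w)=2$ and $g(a)\ge2/p$. On any curve of the form (6), it is at least $2+2\alpha(p_\beta/p-\beta)-O(\alpha^2)$. Hence:

(∗) For $t\ge0$, we have $tw\in K$ exactly when $t\le1$. Every curve (6) with $\beta\in[0,1]$ lies outside $K$ for all small $\alpha>0$.

By (∗), it remains only to verify the hypotheses of Lemma 4.2. Taking $w'=w^*$ in (11) and using $p<2$ gives
$$\|w\|\ge h(w)\ge\frac{R/2}{1-\sigma(w^*)/4}. \tag{12}$$
Let $z=w-pa$, and choose $j\notin\{1,n\}$ with $|z_j|$ least. Project $z$ orthogonally onto $\{u:\sum u_i=0,\ u_j=0\}$, and let $u$ be the normalized projection. Then
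$$\langle u,z\rangle^2=\|z\|^2-\frac n{n-1}z_j^2\ge\Bigl(1-\frac n{(n-1)(n-2)}\Bigr)\|z\|^2. \tag{13}$$

*Case $\mathcal C=-\mathcal C$.* Here $R\ge8\sqrt2$ and $|w_i^*|<1$, so $n>128$. The vector $z$ is $w$ with its first and last entries exchanged, so $\|z\|=\|w\|$. Also $\sigma(w^*)\ge R/\sqrt n$. By (12) and (13),
$$\langle u,z\rangle\ge\frac{1-2/n}{1-R/(4\sqrt n)}\cdot\frac R2>4\sqrt2 .$$
On the other hand,
$$\frac{p\sqrt{\bar v}}\Delta=\sqrt{\bar v}\,(\sqrt{v_1}+\sqrt{v_n})\le\bar v+\frac{v_1+v_n}2=2+\Bigl[\sum u_i^2w_i+\frac{w_1+w_n}2\Bigr].$$
The linear isometry $w\mapsto-(w_n,\dots,w_1)$ preserves $K$ and fixes $a$. Applying it to both $w$ and $u$ preserves (∗), $p$ and $\langle u,z\rangle$, and it reverses the sign of the bracket. We may therefore assume that the bracket is nonpositive. Then (5) holds.

*Case $\mathcal C\ne-\mathcal C$.* Here $R\ge20$. A vector with sum zero and entries greater than $-1$ has norm less than $n$, so $n\ge21$. By (12), $\|z\|\ge10-2\sqrt2$. By (13),
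$$\langle u,z\rangle\ge\sqrt{359/380}\,(10-2\sqrt2)>6.9>2\sqrt2\,(1+\sqrt2).$$
Let $\eta=-w_n$ and $v'=\min\{v_1,1+\eta\}$, so that $p=v'-v_n$. Since $\bar v\le v_1$,
$$\frac{p\sqrt{\bar v}}\Delta\le\frac p{1-\sqrt{v_n/v'}}=v'+\sqrt{v'v_n}\le1+\eta+\sqrt{1-\eta^2}\le1+\sqrt2 .$$
So (5) holds again.

In both cases $\langle u,w\rangle\ge\langle u,z\rangle-2\sqrt2>0$, and Lemma 4.2 applies. By (i) and (∗), the longest predictor step ends with eigenvalue vector $w$ and a positive gap. By (ii) and (∗), every AHO direction leaves the neighborhood immediately from there. ∎

**Remark 4.3.** Theorem 4.1(b) covers the spectral-norm neighborhood $\|D\|_2\le\gamma<1$ as soon as $\gamma\sqrt{n-1}\ge8\sqrt2$. For large $n$, it also covers every Schatten-norm neighborhood with fixed exponent greater than $2$ and fixed size $\gamma\in(0,1)$. ∎

**Remark 4.4.** The constant $8\sqrt2$ is asymptotically exact for centrally symmetric convex shapes. For general convex shapes, we have shown only that the asymptotic constant lies between $8\sqrt2$ and $20$. Theorem 4.1(b) concerns steps that stay in the neighborhood along their whole length, as the predictor of [12] does. It does not cover steps that leave and re-enter, or neighborhoods defined through $XY+YX$, such as those in [6]. ∎

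## References

[1] F. Alizadeh, J.-P.A. Haeberly, and M.L. Overton. Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM J. Optim.* 8 (1998), 746–768.

[2] S. Bellavia and S. Pieraccini. Convergence analysis of an inexact infeasible interior point method for semidefinite programming. *Comput. Optim. Appl.* 29 (2004), 289–313.

[3] J. Gondzio. Convergence analysis of an inexact feasible interior point method for convex quadratic programming. *SIAM J. Optim.* 23 (2013), 1510–1527.

[4] R. Isaacs. *Differential Games*. Wiley, 1965.

[5] M. Kojima, M. Shida, and S. Shindoh. Search directions in the SDP and the monotone SDLCP: generalization and inexact computation. *Math. Program.* 85 (1999), 51–80.

[6] M. Kojima, M. Shida, and S. Shindoh. A predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem using the Alizadeh–Haeberly–Overton search direction. *SIAM J. Optim.* 9 (1999), 444–465.

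[7] M. Kojima, S. Shindoh, and S. Hara. Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. *SIAM J. Optim.* 7 (1997), 86–125.

[8] R.D.C. Monteiro. Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions. *SIAM J. Optim.* 8 (1998), 797–812.

[9] R.D.C. Monteiro and P.R. Zanjácomo. A note on the existence of the Alizadeh–Haeberly–Overton direction for semidefinite programming. *Math. Program.* 78 (1997), 393–396.

[10] R.D.C. Monteiro and Y. Zhang. A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming. *Math. Program.* 81 (1998), 281–299.

[11] M. Muramatsu and R.J. Vanderbei. Primal-dual affine-scaling algorithms fail for semidefinite programming. *Math. Oper. Res.* 24 (1999), 149–175.

[12] M. Shida, S. Shindoh, and M. Kojima. Polynomial-time convergence of predictor-corrector infeasible-interior-point algorithms for monotone SDLCP: generalization and inexact approach. Conference abstract, Operations Research Society of Japan.

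[13] M.J. Todd, K.C. Toh, and R.H. Tütüncü. On the Nesterov–Todd direction in semidefinite programming. *SIAM J. Optim.* 8 (1998), 769–796.

[14] G. Zhou and K.C. Toh. Polynomiality of an inexact infeasible interior point algorithm for semidefinite programming. *Math. Program.* 99 (2004), 261–282.
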